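# The Nash Capacity of Nondegenerate Privacy Signaling Games with Rational Priors Is the Min-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block version of the privacy signaling game of Stavrou, Sarıtaş and Skoglund. An encoder observes $n$ i.i.d. pairs of public and private symbols from finite alphabets. Both players value the mutual information between the public block and its reconstruction, and they have opposite interests in the additive distortion of the private block. We assume nondegeneracy: the best blind guess of a private symbol is unique, and some public symbol overturns it. Known results imply that a committed encoder communicates at the Shannon entropy of the public source. We prove that the asymptotic rate of Nash equilibria is at most the *min-entropy*, and that exact Nash equilibria attain this rate whenever the public probabilities are rational. If the encoder ignores gains of at most $2^{-nc}$, the capacity is $\sup_{\alpha>1}[H_\alpha-c/(\alpha-1)]$, where $H_\alpha$ is the Rényi entropy. This is proved for all public priors outside a countable set. In every nondegenerate game, the best Nash equilibria and the Stackelberg equilibria have the same asymptotic rate if and only if the public source is uniform. The main step is a structure theorem for exactly entropy-maximizing quantizers, proved with Ridout's theorem on Diophantine approximation. For irrational priors, we determine the exact Nash capacity only under an additional large-deviation condition.

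## I. Introduction

Privacy mechanisms are usually designed on the premise that the party releasing the data will run the mechanism it has announced. A receiver often cannot verify this. The mechanism must then be self-enforcing, which means that it must be part of a Nash equilibrium. This paper determines how much information a self-enforcing mechanism can carry when the data are released in long blocks.

### A. Motivational Example

A smart meter reports a month of readings in one message. The household wants the supplier to learn as much as possible about the readings, without improving its guess of whether anyone was at home in any given hour. If the firmware is certified, the meter can hide the true record in a short list of very different records, at little cost in information. If the household can change the firmware unobserved, it gains by giving each especially likely record a message of its own. The supplier anticipates this, and those messages then reveal occupancy. We show that the most likely records, however rare they are in total, determine the rate that can be sustained.

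### B. Literature review

Strategic communication without commitment goes back to Crawford and Sobel [2], and with commitment to Kamenica and Gentzkow [3]. Kamenica and Lin [4] relate the value of commitment to the sender's need to randomize. Le Treust and Tomala give block-coding theorems for additive payoffs, both with commitment [5] and for approximate Nash equilibria [6].

Privacy objectives appear in [7] and [8], and the latter also considers equilibria in which small gains are ignored. Kazıklı, Gezici and Yüksel [9] show that, for Gaussian vectors and quadratic costs, a payoff-dominant Nash equilibrium is also a Stackelberg equilibrium. Stavrou, Sarıtaş and Skoglund [1] introduce the objectives used here, namely mutual information and Hamming distortion. For one bit and symmetric encoders, they find that the two equilibria use the same strategies when both exist. They identify the extension to random vectors as the main open question.

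Three results outside game theory are close to ours. Rassouli, Rosas and Gündüz [10] show that all but $O(\log n)$ bits of a block can be disclosed through a variable that is independent of each symbol. This gives the Stackelberg rate of our game. Cicalese, Gargano and Vaccaro [11] study the largest entropy of an $L$-valued function of a random variable. They prove that computing it is strongly NP-hard, and they approximate it within $0.09$ bits by a quantizer that isolates the likeliest outcomes. A Nash equilibrium requires an exact maximizer, so that approximation does not suffice here. Finally, the large-deviation function behind our Rényi formula also governs uniform random number generation at high rates, as shown by Hayashi [12].

### C. Contributions

We consider arbitrary finite alphabets, any bounded additive distortion, and unrestricted stochastic strategies. Items (ii)–(iv) assume nondegeneracy (Assumption III.1).

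- **(i)** We characterize the Nash equilibrium payoffs at every blocklength. They come from the entropy-maximizing quantizers of the public block that do not help to estimate any private symbol (Theorem III.1).
- **(ii)** We prove that the Nash capacity is positive and at most the min-entropy for every prior. It equals the min-entropy when the public prior is rational or satisfies a large-deviation condition (Theorem III.2).
- **(iii)** For all but countably many public priors, we find the capacity at every exponentially small tolerance. It passes from the Shannon entropy to the min-entropy through the Rényi entropies (Theorem III.2).
- **(iv)** We show that the agreement between Nash and Stackelberg equilibria found in [1] fails on long blocks for every nonuniform public source, although informative Nash equilibria exist (Corollary III.1).

## II. Problem formulation and preliminaries

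Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be i.i.d. on a finite set $\mathcal X\times\mathcal Y$. The symbols $\mathbf x_i$ are private. The symbols $\mathbf y_i$ are public and have a law $p$ with full support. Logarithms have base two, and $[L]=\{1,\dots,L\}$.

The encoder $\gamma^e$ is a channel from $(\mathbf x^n,\mathbf y^n)$ to a message $\mathbf z\in[\,|\mathcal Y|^n]$. The decoder consists of a channel $\gamma^{d_{\mathbf y}}$ from $\mathbf z$ to $\hat{\mathbf y}^n\in\mathcal Y^n$ and a channel $\gamma^{d_{\mathbf x}}$ from $\mathbf z$ to $\hat{\mathbf x}^n\in\hat{\mathcal X}^n$, where $\hat{\mathcal X}$ is finite. Given $d:\mathcal X\times\hat{\mathcal X}\to[0,1]$ and a fixed $\rho>0$, the encoder and the decoder respectively maximize

$$
J^e=I(\mathbf y^n;\hat{\mathbf y}^n)+\rho\sum_{i=1}^n\mathbf E\,d(\mathbf x_i,\hat{\mathbf x}_i),\qquad
J^d=I(\mathbf y^n;\hat{\mathbf y}^n)-\sum_{i=1}^n\mathbf E\,d(\mathbf x_i,\hat{\mathbf x}_i).
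$$

The game of [1] has $n=1$, binary alphabets and Hamming distortion.

A *$\delta$-equilibrium* is a strategy profile in which the decoder plays a best response and no deviation of the encoder raises $J^e$ by more than $\delta$. One may regard $\delta$ as a fine for departing from the announced encoder. The case $\delta=0$ is a *Nash equilibrium*. In a *Stackelberg equilibrium*, the encoder maximizes $J^e$ knowing that the decoder will respond optimally to its choice. Define

$$
I_n(\delta)=\sup\{I(\mathbf y^n;\hat{\mathbf y}^n):\ \text{the profile is a }\delta\text{-equilibrium}\}.
$$

The *Nash capacity* is $\lim_n I_n(0)/n$. When the limit is not known to exist, bounds on the capacity refer to all limit points.

Let $\hat x_0$ minimize $\mathbf E\,d(\mathbf x_1,\hat x)$, and let $D_0$ be the minimum. The *leakage* of a profile is $\Lambda=nD_0-\sum_i\mathbf E\,d(\mathbf x_i,\hat{\mathbf x}_i)$. For a distribution $q$ on $\mathcal Y$, put

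$$
\varphi_{\hat x}(y)=\mathbf E[d(\mathbf x_1,\hat x)-d(\mathbf x_1,\hat x_0)\mid\mathbf y_1=y],\qquad
\sigma(q)=\min_{\hat x\ne\hat x_0}\sum_yq(y)\varphi_{\hat x}(y).
$$

The function $\sigma$ is concave, takes values in $[-1,1]$, and measures the margin by which $\hat x_0$ is optimal.

Let $H^*(L)$ be the maximum of $H(f(\mathbf y^n))$ over all $f:\mathcal Y^n\to[L]$. Since mutual information is convex in the channel,

$$
I(\mathbf y^n;\mathbf u)\le H^*(L)\quad\text{whenever }\mathbf u\text{ takes at most }L\text{ values}.\tag{1}
$$

The *$L$-message decoder* always outputs $\hat{\mathbf x}_i=\hat x_0$, maps the messages in $[L]$ to distinct values of $\hat{\mathbf y}^n$, and treats every other message as message $1$. By (1), no encoder earns more than $H^*(L)+\rho nD_0$ against it.

We write $H_\alpha=\frac1{1-\alpha}\log\sum_yp(y)^\alpha$, $H_\infty=-\log\max_yp(y)$, and

$$
\ell(q)=-\sum_yq(y)\log p(y)=H(q)+D(q\|p).
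$$

For $c\in(0,\infty]$, define

$$
C(c)=\min\{\ell(q):D(q\|p)\le c\}.\tag{2}
$$

Then $C(0^+)=H(p)$, and $C(c)=H_\infty$ for $c\ge H_\infty$. Since $\min_q[\ell(q)+\lambda D(q\|p)]=H_{1+1/\lambda}$ for $\lambda>0$, Lagrange duality gives

$$
C(c)=\sup_{\alpha>1}\Big[H_\alpha-\frac c{\alpha-1}\Big],\qquad 0<c<\infty.
$$

A *type* $k$ is the vector of letter counts of a sequence in $\mathcal Y^n$. There are at most $T=(n+1)^{|\mathcal Y|}$ types. Type $k$ has $N_k$ sequences, each of probability $w_k$, and [16, Ch. 11]

$$
w_k=2^{-n\ell(k/n)},\qquad T^{-1}2^{nH(k/n)}\le N_k\le2^{nH(k/n)}.\tag{3}
$$

Let $k^*$ maximize $N_kw_k$. Then $N_{k^*}w_{k^*}\ge1/T$ and $k^*/n\to p$.

## III. Main Results

**Assumption III.1** *(Nondegeneracy)* (A1) The minimizer $\hat x_0$ is unique, i.e., $\sigma(p)>0$. (A2) There are $y^*$ and $\hat x^*$ with $\eta\triangleq-\varphi_{\hat x^*}(y^*)>0$.

**Remark III.1** *(Comments on Assumption III.1)* If (A2) fails, sending $\mathbf y^n$ in the clear is both a Nash and a Stackelberg strategy, so there is no conflict to study. Condition (A1) excludes only ties, and Remark III.2 shows that it cannot be dropped. Under the assumption,

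$$
E_0\triangleq\min\{D(q\|p):\sigma(q)\le0\}
$$

is positive and finite.

The first two lemmas give necessary conditions for equilibrium. Group the messages of positive probability into *classes*, where two messages share a class if they induce the same posterior on $\mathbf y^n$. Let $\mathbf u$ be the class of $\mathbf z$, and let $L$ be the number of classes.

**Lemma III.1** *(Relabeling)* In every $\delta$-equilibrium, $I(\mathbf y^n;\hat{\mathbf y}^n)=I(\mathbf y^n;\mathbf u)$ and

$$
\big[H^*(L)-I(\mathbf y^n;\mathbf u)\big]+\rho\Lambda\le\delta.\tag{4}
$$

Both terms on the left are nonnegative.

*Proof:* See Appendix A. ∎

**Lemma III.2** *(Likely sequences)* Suppose that (A2) holds. Every $\delta$-equilibrium with $I=I(\mathbf y^n;\hat{\mathbf y}^n)$ satisfies

$$
\delta\ge\eta\min\Big\{\frac18,\frac\rho2\Big\}\;\mathbf P\Big\{p^n(\mathbf y^n)\ge\frac{16}\eta2^{-I}\ \text{ and }y^*\text{ occurs in }\mathbf y^n\Big\}.\tag{5}
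$$

In particular, for every $n$,

$$
I_n(0)\le(n-1)H_\infty+\log\frac{16}{\eta\,p(y^*)}.\tag{6}
$$

*Proof:* See Appendix B. ∎

The next three lemmas construct equilibria. Fix $0<R<H(p)$. Choose $\varepsilon>0$ so small that $R+\varepsilon<H(p)$ and

$$
H(q)\ge R-\varepsilon\quad\Longrightarrow\quad\ell(q)\ge R+\varepsilon.\tag{7}
$$

Every small enough $\varepsilon$ works, by compactness, because $\ell(q)>R$ whenever $H(q)\ge R$. Put

$$
\omega=2^{-n(R+\varepsilon)},\qquad\mathcal K=\{k:w_k\le\omega\},\qquad W=1-\beta=\sum_{k\in\mathcal K}N_kw_k.
$$

By (3), $\beta\to0$. Let $M_0=\lceil2^{nR}\rceil$, let $M$ be an integer in $[M_0,2M_0]$, and put $\mu=W/M$. Note that $\omega/\mu=O(2^{-n\varepsilon})$.

An *allocation* is a matrix $v=(v_{zk})_{z\in[M],\,k\in\mathcal K}$ of nonnegative integers with column sums $N_k$. It records how many sequences of each type lie in each cell $z$. The mass and the mean type of cell $z$ are

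$$
m_z=\sum_kv_{zk}w_k,\qquad q_z=\frac1{m_z}\sum_kv_{zk}w_k\frac kn.
$$

Let $H(v)$ be the entropy of $(m_z/W)_z$, and let $H_{\max}$ be its maximum over allocations with $M$ cells. A sequence of allocations, indexed by $n$, is *proportional* if

$$
\max_z\sum_k\big|v_{zk}-N_k/M\big|\,w_k=o(\mu).\tag{8}
$$

**Lemma III.3** *(From allocations to equilibria)* Fix $\sigma_0>0$. For large $n$, every allocation with

$$
\mu/2\le m_z\le2\mu\quad\text{and}\quad\sigma(q_z)\ge\sigma_0\quad\text{for all }z\tag{9}
$$

yields a $\delta_n$-equilibrium with $I(\mathbf y^n;\hat{\mathbf y}^n)\ge W(nR-1)$, where

$$
\delta_n=H_{\max}-H(v)+H_b(\beta)+\beta\log M\tag{10}
$$

and $H_b$ is the binary entropy. The same holds when $\mathcal K$ is replaced by a subset whose probability tends to one. Under (A1), proportional allocations satisfy (9) with $\sigma_0=\sigma(p)/2$ for large $n$.

*Proof:* See Appendix C. ∎

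An exact equilibrium needs $H(v)=H_{\max}$, and it needs every cell to be private. An exact maximizer could conceivably collect the atypical sequences in a few cells, and one such cell could destroy the equilibrium. The following lemma, which is the main step, shows that this can be avoided.

**Lemma III.4** *(Exact maximizers: rational priors)* Suppose that every $p(y)$ is rational. For all large $n$, one can choose $M\in[M_0,2M_0]$ and an allocation with $H(v)=H_{\max}$ so that (8) holds.

*Proof:* See Appendix D. ∎

**Lemma III.5** *(Near maximizers: transcendental priors)* Suppose that some $p(y)$ is transcendental, and fix $K>0$. For all large $n$, there are proportional allocations with $M=M_0$ and $H(v)\ge H_{\max}-2\cdot2^{-Kn}$.

*Proof:* See Appendix E. ∎

We now state the results on the game. Call an onto map $f:\mathcal Y^n\to[L]$ *maximal* if $H(f(\mathbf y^n))=H^*(L)$. Call it *private* if $\hat x_0$ is an optimal estimate of every $\mathbf x_i$ given every value of $f(\mathbf y^n)$.

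**Theorem III.1** *(Nash)* In every Nash equilibrium, $\Lambda=0$ and $\mathbf u=f(\mathbf y^n)$ for a private maximal $f$. Conversely, every private maximal $f$ forms a Nash equilibrium with the $L$-message decoder. Hence $I_n(0)$ is the largest entropy of a private maximal map, and it does not depend on $\rho$.

*Proof:* See Appendix F. ∎

**Theorem III.2** *(Capacity)* Suppose that Assumption III.1 holds. Let $c\in(0,\infty]$, with $2^{-\infty}=0$. For every prior,

$$
\min\{C(c),E_0\}\le\liminf_{n\to\infty}\frac{I_n(2^{-nc})}n\le\limsup_{n\to\infty}\frac{I_n(2^{-nc})}n\le C(c).\tag{11}
$$

The limit exists and equals $C(c)$ in each of the following cases:

- **(a)** every $p(y)$ is rational;
- **(b)** some $p(y)$ is transcendental and $c<\infty$;
- **(c)** $c<E_0$ or $C(c)\le E_0$.

In particular, if $p$ is rational or $H_\infty\le E_0$, then

$$
\lim_{n\to\infty}\frac1nI_n(0)=H_\infty.
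$$

*Proof:* See Appendix G. ∎

**Corollary III.1** *(Nash versus Stackelberg)* Suppose that Assumption III.1 holds. Let $V_n$ be the encoder's Stackelberg payoff minus its best Nash payoff. Then

$$
V_n\ge n\big(H(p)-H_\infty\big)-O(\log n).
$$

If $p$ is rational, then $V_n/n\to H(p)-H_\infty$. For every prior, $V_n=o(n)$ if and only if $p$ is uniform.

*Proof:* See Appendix H. ∎

**Remark III.2** *(Technical comments)*

**(TC1)** Letting $c\downarrow0$ in case (c) shows that, for every prior, any tolerance $2^{-o(n)}$ restores the rate $H(p)$. Approximate equilibria with a fixed or polynomially small tolerance therefore do not reveal the loss caused by the absence of commitment.

**(TC2)** Condition (A1) is needed. Take binary alphabets, Hamming distortion, a uniform $\mathbf x_1$ correlated with $\mathbf y_1$, and a transcendental $p(1)$. A private $f$ must keep every $\mathbf x_i$ uniform, so $\mathbf P(\mathbf y_i=1\mid f(\mathbf y^n))=p(1)$. For any cell of $f$, consider the integer polynomial $m(t)=\sum t^{|y^n|}(1-t)^{n-|y^n|}$, summed over the cell, where $|y^n|$ counts the ones. The preceding identity gives $m'(p(1))=0$. Thus $m$ is constant and equals $m(0)\in\{0,1\}$. By Theorem III.1, $I_n(0)=0$ for all $n$.

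**(TC3)** If only $\lfloor2^{nR_0}\rfloor$ messages are available, with $0<R_0\le\log|\mathcal Y|$, the same proofs give the capacity $\min\{R_0,C(c)\}$ in cases (a)–(c).

**Remark III.3** *(Connection to similar work)* For $n=1$ and binary alphabets, the only maximal map with $L=2$ reveals $\mathbf y_1$. Theorem III.1 then recovers the existence condition of [1] for informative Nash equilibria, without the symmetry restriction imposed there. The uninformative equilibrium $L=1$, which [1] does not count, always exists.

## IV. Numerical Results

We evaluate the formulas for binary alphabets and Hamming distortion. Priors are listed in the order $(x,y)=(0,0),(0,1),(1,0),(1,1)$.

**(i)** The prior $(0.3,0.1,0.2,0.4)$ used in [1] has no informative Nash equilibrium at $n=1$. It is nondegenerate and $p$ is uniform, so its Nash capacity is a full bit per symbol.

**(ii)** The prior $(0.6,0.05,0.15,0.2)$ has $p(1)=1/4$, $\eta=0.6$, $H(p)=0.811$, $H_\infty=0.415$ and $E_0=0.208$. At $n=1000$, a Stackelberg equilibrium conveys more than $801$ bits (Appendix H), whereas every Nash equilibrium conveys fewer than $422$ bits by (6). Table I gives the capacity at intermediate tolerances.

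**Table I.** Capacity at tolerance $2^{-nc}$ for $p(1)=1/4$.

| $c$ | $0^+$ | 0.0101 | 0.0429 | 0.1045 | 0.2079 | $H_\infty\le c\le\infty$ |
|---|---|---|---|---|---|---|
| $C(c)$ | 0.811 | 0.732 | 0.653 | 0.574 | 0.494 | 0.415 |

**(iii)** If $\mathbf x_i=\mathbf y_i$ and $p(1)<1/2$, then $E_0=-\log\big(2\sqrt{p(0)p(1)}\big)$. Case (c) gives the Nash capacity $H_\infty$ for every real $p(1)\in(0,1/5]$.

## V. Conclusion and Future Research

In a nondegenerate block privacy signaling game with a rational public prior, a committed encoder communicates at the Shannon entropy, and the best self-enforcing encoder communicates at the min-entropy. An exponentially small fine for deviating interpolates between the two.

We have not determined the exact Nash capacity for irrational $p$ with $E_0<H_\infty$. We conjecture that it is again $H_\infty$, which would follow from Lemma III.4 without the rationality hypothesis. For finite $c$, only irrational priors with all entries algebraic remain open, and these form a countable set. Our use of Ridout's theorem gives no effective blocklength, so the speed of convergence is also open.

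## Appendix A. Proof of Lemma III.1

The decoder can make $\hat{\mathbf y}^n$ an injective function of $\mathbf z$. A best response therefore has $I(\mathbf y^n;\hat{\mathbf y}^n)=I(\mathbf y^n;\mathbf z)=I(\mathbf y^n;\mathbf u)$. It can also output $\hat x_0$ throughout, so $\Lambda\ge0$. The first term in (4) is nonnegative by (1).

Equality in the data processing inequality gives $I(\mathbf y^n;\mathbf z\mid\hat{\mathbf y}^n)=0$. Whenever the pair $(z,\hat y^n)$ has positive probability, the posteriors of $\mathbf y^n$ given $z$ and given $\hat y^n$ are therefore equal. Hence messages from different classes produce disjoint sets of outputs $\hat y^n$.

Choose one message $z_1,\dots,z_L$ from each class, and choose $f$ attaining $H^*(L)$. For $j\in[L]$, consider the deviation that sends $z_{f(\mathbf y^n)+j}$, with indices modulo $L$. By disjointness, it achieves $I(\mathbf y^n;\hat{\mathbf y}^n)=H^*(L)$.

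If $j$ is drawn uniformly, the message is independent of $\mathbf x^n$. The distortion averaged over $j$ is thus at least $nD_0$. Some $j$ consequently earns at least $H^*(L)+\rho nD_0$. The equilibrium payoff is $I(\mathbf y^n;\mathbf u)+\rho(nD_0-\Lambda)$, and (4) follows. ∎

## Appendix B. Proof of Lemma III.2

Let $B\subseteq\mathcal Y^n$ be the event in (5), and put

$$
b=\mathbf P(\mathbf y^n\in B),\qquad\xi=\mathbf E\big[1_B(\mathbf y^n)\big(1-\mathbf P(\mathbf y^n\mid\mathbf u)\big)\big].
$$

Since $L\ge2^I$, every member of $B$ has probability at least $16/(\eta L)$. Hence $2|B|/L\le\eta b/8$.

*A better quantizer.* Let $\mathbf u'$ equal $\mathbf y^n$ when $\mathbf y^n\in B$, and equal $\mathbf u$ otherwise. Passing from $\mathbf u$ to $\mathbf u'$ raises the posterior probability of the realized sequence to one on $B$, and does not lower it off $B$. Since $\log(1/t)\ge1-t$ on $(0,1]$,

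$$
I(\mathbf y^n;\mathbf u')-I(\mathbf y^n;\mathbf u)\ge\xi.
$$

The variable $\mathbf u'$ has $L+|B|$ possible values. Among the $L$ values that are classes, merge the $2|B|$ least likely ones in pairs. Their total probability is at most $2|B|/L$, so at most $2|B|/L$ bits are lost. Only $L$ values remain, and (1) gives

$$
H^*(L)-I(\mathbf y^n;\mathbf u)\ge\xi-\eta b/8.\tag{12}
$$

*A better estimator.* For $y^n\in B$, let $i(y^n)$ be the first position of $y^*$. Define

$$
G(x^n,y^n)=d(x_{i(y^n)},\hat x_0)-d(x_{i(y^n)},\hat x^*)
$$

on $B$, and $G=0$ off $B$. Then $|G|\le1_B$ and $\mathbf E\,G(\mathbf x^n,\mathbf y^n)=\eta b$.

Let the decoder draw $\tilde{\mathbf y}^n$ from the posterior of $\mathbf y^n$ given $\mathbf z$. It outputs $\hat x^*$ at position $i(\tilde{\mathbf y}^n)$ if $\tilde{\mathbf y}^n\in B$, and $\hat x_0$ everywhere else. Its distortion is $nD_0-\mathbf E\,G(\mathbf x^n,\tilde{\mathbf y}^n)$.

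The pair $(\mathbf y^n,\tilde{\mathbf y}^n)$ is exchangeable, and $\mathbf P(\mathbf y^n\in B,\ \tilde{\mathbf y}^n\ne\mathbf y^n)=\xi$. The two expectations of $G$ therefore differ by at most $2\xi$. The equilibrium decoder does at least as well, so

$$
\Lambda\ge\eta b-2\xi.\tag{13}
$$

If $\xi\ge\eta b/4$, then (4) and (12) give $\delta\ge\eta b/8$. Otherwise (4) and (13) give $\delta\ge\rho\eta b/2$. This proves (5).

When $\delta=0$, the set $B$ is empty. Applying this to a sequence made of one $y^*$ and $n-1$ most likely letters gives (6). ∎

## Appendix C. Proof of Lemma III.3

Independently for each $k\in\mathcal K$, distribute the sequences of type $k$ uniformly at random among the cells, with $v_{zk}$ of them in cell $z$. For a cell $z$, a position $i$ and $\hat x\ne\hat x_0$, let

$$
S=\sum_{y^n\text{ in cell }z}p^n(y^n)\,\varphi_{\hat x}(y_i).
$$

Its mean is $m_z\sum_yq_z(y)\varphi_{\hat x}(y)\ge m_z\sigma_0$. Type $k$ contributes a sample without replacement of $v_{zk}$ numbers in $[-w_k,w_k]$, and $\sum_kv_{zk}w_k^2\le\omega m_z$. By [17, Theorem 4], the moment generating function of such a sample sum is at most that for sampling with replacement. Hoeffding's bound therefore gives

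$$
\mathbf P(S<m_z\sigma_0/2)\le\exp\big(-\sigma_0^2m_z/(8\omega)\big).
$$

This is doubly exponentially small in $n$, while there are only exponentially many triples $(z,i,\hat x)$. We may thus fix an assignment with $S\ge\mu\sigma_0/4$ for every triple.

The encoder sends the cell of $\mathbf y^n$ when its type is in $\mathcal K$, and a uniform message in $[M]$ otherwise. Since it depends on the source only through $\mathbf y^n$, for large $n$ we have

$$
\mathbf E\big[\big(d(\mathbf x_i,\hat x)-d(\mathbf x_i,\hat x_0)\big)1\{\mathbf z=z\}\big]\ge S-\beta/M\ge0.
$$

Hence the $M$-message decoder is a best response.

Conditioning on whether the type lies in $\mathcal K$ gives

$$
I(\mathbf y^n;\mathbf z)\ge WH(v),\qquad H^*(M)\le H_b(\beta)+WH_{\max}+\beta\log M.
$$

The encoder can gain at most $H^*(M)-I(\mathbf y^n;\mathbf z)$, which proves (10). Also, $m_z\le2\mu$ gives $H(v)\ge\log M-1\ge nR-1$.

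Finally, $\sum_{k\in\mathcal K}N_kw_k\,k/n=p+O(\beta)$. Thus (8) implies $m_z/\mu\to1$ and $q_z\to p$ uniformly in $z$, which gives the last assertion. ∎

## Appendix D. Proof of Lemma III.4

We use the following form of Ridout's theorem [13]. It is the two-variable case of the $p$-adic subspace theorem [14, Theorem 2.3]. Its role in Step 4 is modeled on Mahler's treatment of the fractional parts of $(3/2)^n$ [15].

> Let $\mathcal S$ be a finite set of primes and let $\lambda>0$. The nonzero solutions $(X_1,X_2)\in\mathbb Z^2$ of
> $$|X_1|\,|X_1-X_2|\prod_{\pi\in\mathcal S}|X_1|_\pi|X_2|_\pi\le\max\{|X_1|,|X_2|\}^{-\lambda}\tag{14}$$
> lie on finitely many lines through the origin. Here $|\cdot|_\pi$ is the $\pi$-adic absolute value.

Write $p(y)=a_y/s$ with positive integers $a_y$ and $s$, and let $a=\max_ya_y$. Throughout, $n$ is large, and implied constants depend only on $p$, $R$ and $\varepsilon$.

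**Step 1: Two lattices.** Define

$$
\mathcal A=\{k:N_k\ge2aM_0\},\qquad\mathcal A'=\{k:N_k\ge M_0/(2T)\}.
$$

By (3) and (7), $k^*\in\mathcal A\subseteq\mathcal A'\subseteq\mathcal K$.

Call two types *adjacent* if one arises from the other by changing one letter. The ratio of their weights $w_k$ then has the form $a_y/a_{y'}$. Changing a most frequent letter into a least frequent one multiplies $N_k$ by $k_{\max}/(k_{\min}+1)$. Such steps increase $N_k$ until $k_{\max}-k_{\min}\le1$. The types with this last property have equal $N_k$ and are connected among themselves. Hence $\mathcal A$ is connected.

If $k\notin\mathcal A$, then $H(k/n)\le R+o(1)$. Since $R<\log|\mathcal Y|$, the distribution $k/n$ is bounded away from uniform, and the above step multiplies $N_k$ by at least a constant greater than one. Every type in $\mathcal A'$ is therefore within $J=O(\log n)$ steps of $\mathcal A$.

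Let $g>0$ generate the additive group spanned by $\{w_k:k\in\mathcal A\}$, and put $g'=g/(\prod_ya_y)^J$. Then

$$
s^{-n}\le g\le\omega,\qquad g/g'=n^{O(1)},\qquad w_k\in g'\mathbb Z\ \text{ for all }k\in\mathcal A'.
$$

Let $\mathcal S$ be the set of primes dividing $\prod_ya_y$. All prime factors of the integers $s^ng$ and $s^nw_k$ belong to $\mathcal S$.

**Step 2: Choice of $M$.** Put $G=W/g'$. Then $G/M_0\to\infty$ and $\log G=O(n)$. Fix an integer $j\ge1$ with $G/M_0^{j+1}\to0$. The $j$-th forward difference of $M\mapsto G/M$ at $M_0$, with step $h$, has absolute value

$$
\Gamma(h)=\frac{j!\,h^jG}{\prod_{i=0}^j(M_0+ih)}.
$$

We have $\Gamma(1)\to0$, $\Gamma(\lfloor M_0/j\rfloor)\to\infty$ and $\Gamma(h+1)\le2^j\Gamma(h)$. Some integer $1\le h\le M_0/j$ thus satisfies $2^{-j-1}<\Gamma(h)\le1/2$.

This difference is an integer combination of the numbers $G/(M_0+ih)$, $0\le i\le j$, and the absolute values of its coefficients sum to $2^j$. One of these numbers is therefore at distance at least $2^{-2j-1}$ from $\mathbb Z$. Take the corresponding $M=M_0+ih$. With $\Delta=2^{-2j-2}g'$,

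$$
\operatorname{dist}(\mu,g'\mathbb Z)\ge2\Delta,\qquad g/\Delta=n^{O(1)}.\tag{15}
$$

**Step 3: A relaxation.** A *signed allocation* is defined like an allocation, except that entries in the columns $k\in\mathcal A$ may be negative. The masses must still be nonnegative. Maximizing the entropy is equivalent to minimizing

$$
\Psi=\sum_z\psi(m_z),\qquad\psi(m)=m\ln(m/\mu)-m.
$$

The masses lie in the finite set $s^{-n}\mathbb Z\cap[0,1]$, so a minimizer exists. Among the minimizers, take $v$ with the smallest value of $\sum_z\sum_{k\notin\mathcal A}v_{zk}^2$.

Any multiple of $g$ can be transferred between two cells by changing only the columns in $\mathcal A$. By strict convexity of $\psi$, no two masses differ by more than $g$. Hence

$$
|m_z-\mu|\le g\quad\text{for all }z.\tag{16}
$$

We claim that

$$
\text{for every cell }z_0\text{ there are cells }z_1,z_2\ne z_0\text{ with }|m_{z_1}-m_{z_2}|\ge\Delta.\tag{17}
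$$

At most $M_0/2$ sequences have types outside $\mathcal A'$, and their columns are nonnegative. Some cell $z_1\ne z_0$ thus contains none of them. Its mass lies in $g'\mathbb Z$, so $|m_{z_1}-\mu|\ge2\Delta$ by (15). By (16), the average mass of the cells other than $z_0$ is within $g/(M-1)\le\Delta$ of $\mu$. So $m_{z_1}$ differs from that average by at least $\Delta$, which proves (17).

**Step 4: No cell holds much of a type outside $\mathcal A$.** Fix $k\in\mathcal K\setminus\mathcal A$, and let $Q=\lceil200(g/\Delta)^2\rceil=n^{O(1)}$. Dirichlet's approximation theorem gives integers $1\le b\le Q$ and $l$ such that

$$
t=bw_k-lg\quad\text{satisfies}\quad|t|\le g/Q.
$$

Moving $b$ sequences of type $k$ from one cell to another, and transferring $lg$ back, shifts a net mass $t$. Call this *moving a bundle*. Fix a cell $z_0$.

*Case $t=0$.* Some cell $z$ has $v_{zk}\le N_k/M<2a$. If $v_{z_0k}>2a+Q$, moving a bundle from $z_0$ to $z$ preserves all masses and lowers the sum of squares in Step 3. Hence $v_{z_0k}\le2a+Q$.

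*Case $t\ne0$.* We first show that, uniformly in $k$,

$$
|t|\ge2^{-n\varepsilon/2}\min\{g,w_k\}.\tag{18}
$$

Take $X_1=bs^nw_k$, $X_2=ls^ng$ and $\lambda=\varepsilon/(4\log s)$. Then

$$
|X_1|\prod_{\pi\in\mathcal S}|X_1|_\pi\le b,\qquad\prod_{\pi\in\mathcal S}|X_2|_\pi\le\frac1{s^ng},\qquad|X_1-X_2|=s^n|t|.
$$

The left side of (14) is thus at most $Q|t|/g$. Moreover, $\max\{|X_1|,|X_2|\}\le2Qs^n$.

If (14) fails, then $|t|\ge gQ^{-1}(2Qs^n)^{-\lambda}\ge2^{-n\varepsilon/2}g$. If (14) holds, then $X_2/X_1$ lies in a finite set independent of $n$ and $k$, and it differs from $1$ because $t\ne0$. In that case $|t|=bw_k|1-X_2/X_1|$ is at least a positive constant times $w_k$. Either way, (18) holds.

Let $U=\lceil g/|t|\rceil$, and suppose that $v_{z_0k}\ge2bU$. Modulo $g$, every real number is within $|t|$ of one of $0,t,\dots,Ut$. Take $z_1,z_2$ from (17). Move at most $U$ bundles from $z_0$ to each of them, and transfer suitable multiples of $g$ between them and $z_0$. In this way we bring both masses within $|t|$ of their original average. The mass of $z_0$ changes by at most $2|t|$, and column $k$ stays nonnegative.

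The old and new masses all lie in $[\mu-2g,\mu+2g]$, where $|\psi'|\le4g/\mu$ and $\psi''\ge1/(2\mu)$. Equalizing the two masses exactly would lower $\Psi$ by at least $\Delta^2/(8\mu)$. The three errors total at most $4|t|$ and raise $\Psi$ by at most

$$
\frac{16g|t|}\mu\le\frac{16g^2}{Q\mu}<\frac{\Delta^2}{8\mu}.
$$

This contradicts minimality. Hence $v_{z_0k}<2bU\le4Qg/|t|$, and (18) gives $v_{z_0k}w_k\le4Q\,2^{n\varepsilon/2}\max\{g,w_k\}$.

Combining the two cases with $g,w_k\le\omega$ and $N_k/M<2a$, we obtain

$$
\max_z\sum_{k\in\mathcal K\setminus\mathcal A}|v_{zk}-N_k/M|\,w_k\le n^{O(1)}2^{n\varepsilon/2}\omega=o(\mu/T).\tag{19}
$$

**Step 5: Removing the negative entries.** Take a spanning tree of $\mathcal A$ rooted at $k^*$. Process its other vertices with children before parents. If $k$ has parent $k'$, then $b'w_k=b''w_{k'}$ for some integers $1\le b',b''\le a$.

While two entries of column $k$ differ by more than $a$, move $b'$ units from the larger to the smaller, and move $b''$ units of column $k'$ in the opposite direction. This preserves all masses and column sums. It terminates because the sum of squares of column $k$ decreases. Afterwards $|v_{zk}-N_k/M|\le a$ for all $z$. Since $N_k/M\ge a$, column $k$ is nonnegative, and it is never changed again.

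For the root, use the identity

$$
m_z-\mu=\sum_{k\in\mathcal K}(v_{zk}-N_k/M)\,w_k.
$$

Together with (16) and (19), it gives

$$
|v_{zk^*}-N_{k^*}/M|\,w_{k^*}\le g+Ta\omega+o(\mu/T)=o(\mu/T).
$$

Since $N_{k^*}w_{k^*}/M\ge\mu/T$, the root column is nonnegative as well.

We have obtained an ordinary allocation that satisfies (8). It is optimal among all signed allocations, and hence among ordinary ones. ∎

## Appendix E. Proof of Lemma III.5

If all ratios $p(y)/p(y')$ were algebraic, every $p(y)$ would be algebraic. So some ratio $r=p(y_1)/p(y_2)<1$ is transcendental.

Let $k^{(j)}$ arise from $k^*$ by changing $j$ letters $y_2$ into $y_1$. Its weight is $w_{k^*}r^j$. Since $k^*/n\to p$ and $H(p)>R$, there is $\zeta>0$ such that, for large $n$, these types exist and satisfy

$$
N_{k^{(j)}}\ge2^{n(R+2\zeta)},\qquad0\le j\le\zeta n.
$$

They belong to $\mathcal K$ by (7). Also, $w_{k^*}\le2^{-n(R+2\zeta)}\le\mu$.

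**Step 1: Fine approximation.** Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. Fix a large integer $e>4K/\zeta$, and let $U=\lfloor2^e/e\rfloor$. The $U^e$ polynomials of degree less than $e$ with coefficients in $\{0,\dots,U-1\}$ take distinct values at $r$, all in $[0,eU]$. Subtracting two with closest values gives an integer polynomial $h$ such that

$$
\deg h<e,\qquad\|h\|\le2^e,\qquad0<\theta\triangleq h(r)\le\frac{eU}{U^e-1}\le2^{-e^2/2}.
$$

Let $J=\lfloor\zeta n/e\rfloor$. For $\nu\ge0$, expand the fractional part of $\nu$ greedily in $\theta,\dots,\theta^J$, with integer digits $0\le c_i\le1/\theta$. Put $F_\nu=\sum_{i=1}^Jc_ih^i$. For large $n$,

$$
\deg F_\nu\le\zeta n,\qquad\|F_\nu\|=O(n2^{\zeta n}),\qquad0\le\nu-\lfloor\nu\rfloor-F_\nu(r)<\theta^J\le2^{-Kn}.\tag{20}
$$

**Step 2: The allocation.** For $0\le z\le M$, start with $V_{zk}=\lfloor zN_k/M\rfloor$, and define $\nu_z$ by

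$$
\nu_zw_{k^*}=z\mu-\sum_kV_{zk}w_k\in[0,T\omega].
$$

For each $j$, add to $V_{zk^{(j)}}$ the coefficient of degree $j$ of the polynomial $\lfloor\nu_z\rfloor+F_{\nu_z}$. Rows $0$ and $M$ are unchanged because $\nu_0=\nu_M=0$.

Put $v_{zk}=V_{zk}-V_{z-1,k}$. The column sums are $N_k$, and (20) gives $|m_z-\mu|\le2^{-Kn}\mu$. Moreover,

$$
\sum_k|v_{zk}-N_k/M|\,w_k\le3T\omega+O(n2^{\zeta n})\,w_{k^*}=o(\mu/T).\tag{21}
$$

The unmodified columns are nonnegative. The columns $k^{(j)}$ with $j\ge1$ are nonnegative because $N_{k^{(j)}}/M\ge2^{2\zeta n-1}$ exceeds the corrections. The column $k^*$ is nonnegative by (21), since $N_{k^*}w_{k^*}/M\ge\mu/T$.

Thus $v$ is a proportional allocation, and

$$
H(v)\ge-\log\max_z(m_z/W)\ge\log M-2\cdot2^{-Kn}\ge H_{\max}-2\cdot2^{-Kn}.\qquad∎
$$

## Appendix F. Proof of Theorem III.1

With $\delta=0$, Lemma III.1 gives $\Lambda=0$ and $I(\mathbf y^n;\mathbf u)=H^*(L)$.

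Suppose that some $y^n$ has positive joint probability with two classes $u\ne u'$. Shift probability between $(y^n,u)$ and $(y^n,u')$, in either direction. By (1), $I(\mathbf y^n;\mathbf u)$ has a maximum at zero shift. Its second derivative there, in nats, is

$$
\Big(\frac1{\mathbf P(y^n,u)}-\frac1{\mathbf P(u)}\Big)+\Big(\frac1{\mathbf P(y^n,u')}-\frac1{\mathbf P(u')}\Big).
$$

Both brackets are nonnegative, so both vanish. The two posteriors are then the point mass at $y^n$, contradicting $u\ne u'$. Hence $\mathbf u=f(\mathbf y^n)$ for a maximal $f$.

Since $\mathbf u$ is a function of $\mathbf z$ and $\Lambda=0$, no estimate based on $\mathbf u$ improves on $\hat x_0$. So $f$ is private.

Conversely, let $f$ be private and maximal. The $L$-message decoder is a best response to $f$. Against that decoder, $f$ earns $H^*(L)+\rho nD_0$, which no encoder exceeds. ∎

## Appendix G. Proof of Theorem III.2

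*Upper bound.* For $c=\infty$, use (6). Let $c<\infty$. Take $q$ with $q(y^*)>0$ and $D(q\|p)<c$, and take types $k$ with $k/n\to q$.

Suppose that, along a subsequence, there are $2^{-nc}$-equilibria whose rates converge to a number greater than $\ell(q)$. The event in (5) then eventually contains all sequences of type $k$. By (3), its probability is at least $2^{-n(D(q\|p)+o(1))}$, which contradicts (5). The upper limit is therefore at most $\ell(q)$.

Apply this to $q=(1-t)q^*+tp$, where $q^*$ attains (2), and let $t\downarrow0$.

*Lower bounds.* Fix $0<R<C(c)$, and take $\varepsilon$ as in (7) with $R+\varepsilon<C(c)$. If $c=\infty$, every type lies in $\mathcal K$, so $\beta=0$. If $c<\infty$, every $q$ with $\ell(q)\le R+\varepsilon$ has $D(q\|p)>c$. Compactness and (3) then give $\beta\le T2^{-nc'}$ for some $c'>c$.

In both cases, for large $n$,

$$
H_b(\beta)+\beta\log M\le\tfrac12\,2^{-nc}.
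$$

By Lemma III.3, the rate $R$ is achieved once we have allocations satisfying (9) and $H_{\max}-H(v)\le\frac12\,2^{-nc}$. Lemma III.4 supplies them in case (a). Lemma III.5, with $K=c+1$, supplies them in case (b).

For the remaining claims, take $M=M_0$ and any allocation with $H(v)=H_{\max}$. Its masses differ by at most $\omega$, since otherwise moving one sequence from the heaviest cell to the lightest would raise the entropy. The first condition in (9) follows. For the second, let

$$
E(t)=\min\{D(q\|p):\sigma(q)\le t\}.
$$

By compactness, $E(t)\to E_0$ as $t\downarrow0$.

If $R<E_0$, choose $\sigma_0>0$ with $E(2\sigma_0)>R$. The types with $\sigma(k/n)\le2\sigma_0$ have total probability $o(\mu)$. Concavity and boundedness of $\sigma$ give $\sigma(q_z)\ge2\sigma_0-o(1)$ for every cell. This proves the lower bound in (11), and hence case (c) when $C(c)\le E_0$.

If $c<E_0$, choose $\sigma_0>0$ with $E(\sigma_0)>c$. Before choosing the allocation, delete from $\mathcal K$ the types with $\sigma(k/n)\le\sigma_0$. The new $\beta$ still decays with an exponent greater than $c$, and concavity gives $\sigma(q_z)\ge\sigma_0$. This completes case (c). ∎

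## Appendix H. Proof of Corollary III.1

By [10, Proposition 3 and Corollary 1.2], there is a channel from $\mathbf y^n$ to a variable $\mathbf z$ with at most $|\mathcal Y|^n$ values such that $\mathbf z$ is independent of each $\mathbf y_i$ and

$$
H(\mathbf y^n\mid\mathbf z)\le\log\big(n(|\mathcal Y|-1)+1\big).
$$

Since $\mathbf x_i-\mathbf y_i-\mathbf z$ is a Markov chain, $\mathbf z$ is also independent of each $\mathbf x_i$. Committing to this channel earns at least

$$
nH(p)-\log\big(n(|\mathcal Y|-1)+1\big)+\rho nD_0.
$$

A best-responding decoder has distortion at most $nD_0$. Every Stackelberg equilibrium therefore conveys at least $nH(p)-\log(n(|\mathcal Y|-1)+1)$ bits, and its payoff is at most $nH(p)+\rho nD_0$.

By Theorem III.1, the best Nash payoff is $I_n(0)+\rho nD_0$. Hence

$$
V_n=nH(p)-I_n(0)-O(\log n).
$$

The claims follow from (6) and Theorem III.2(a), because $H(p)=H_\infty$ exactly when $p$ is uniform, and a uniform $p$ is rational. ∎
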